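# Dropping Targets Makes Cluster Filters Uniformly Accurate in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable particle filters for variable target Markov random fields approximate a *cluster filter*, which replaces each predictive law by the product of its marginals over a time-evolving partition. We ask whether changing the partition, or changing the set of tracked targets, can produce time-uniform accuracy where it is otherwise absent. We answer both questions for random walks observed through conditional autoregressive noise. On $\mathbb Z^2$ the exact filter has bounded error, uniformly in time and in the correlation length of the noise. If all targets are kept, every sequence of partitions into bounded clusters fails: as time and correlation length grow, the local total variation bias tends to its maximum at every site. Yet for every $\varepsilon>0$ there is a deterministic schedule, with bounded clusters, that drops at most a fraction $\varepsilon$ of the targets on average and keeps the average bias below $\varepsilon$ forever, for all correlation lengths. The bias is measured against the exact filter given all the data, including the discarded data.

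**MSC.** Primary 60G35, 65C35; secondary 62M20, 60K35.

**Keywords.** Cluster filter, variable targets, time-varying graphs, localization bias, recurrence, shear flow.

## 1. Introduction

Subsection 1.1 explains where the question comes from, Subsection 1.2 describes the answer, and Subsection 1.3 gives the plan.

### 1.1. Background and motivation

Khan et al. (2005) used Markov random fields to track interacting targets that enter and leave. Ning (2024) proposed a scalable particle filter for such models, the VT-MRF-SPF, which resamples separately in each cluster of a partition of the current targets. Its error splits into a Monte Carlo part and a bias. The bias is the distance from the exact filter to the cluster filter, the corresponding recursion without sampling. The same projection underlies the algorithm of Boyen and Koller (1998) and the block particle filter of Rebeschini and van Handel (2015). Under weak interaction, the bias is bounded uniformly in time and decays away from the cluster boundaries.

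Several refinements are known. Bertoli and Bishop (2014) cycle through partitions to spread the bias evenly, and Min et al. (2022) learn the partition. Ning (2026) twists the resampling step, which leaves the bias unchanged. For linear Gaussian models, Tong (2018) and Cheng et al. (2026) prove time-uniform bounds for localized ensemble filters, assuming a stable localized covariance or weak coupling.

In Ning (2024), the changing partition and the changing target set are complications that the analysis must survive. Both are also under the user's control, since one may always stop tracking a target. This suggests a question that we have not seen asked.

> Suppose that the exact filter is accurate uniformly in time and the cluster filter is not. Can re-clustering repair it? Can the turnover of targets?

### 1.2. Our contributions

We study a boundary case of the conditional autoregressive (CAR) model used in the experiments of Ning (2024).

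**Re-clustering cannot repair the filter.** Theorem 3.1 bounds the error from below on every infinite connected graph of bounded degree, for every sequence of partitions. For intrinsic CAR noise the error diverges on every recurrent graph. On $\mathbb Z^2$, with clusters of size at most $b$, it grows at least like $b^{-1/2}\log t$, although the exact filter has bounded error.

**Turnover can.** Theorem 3.2 gives a schedule of entries and exits under which clusters of three targets have bounded error on $\mathbb Z^2$. Theorem 3.3 gives a schedule that keeps almost all targets and makes the bias arbitrarily small. The filtering recursion is unchanged and entering targets bring no prior information. The improvement comes from discarding data.

The closest earlier results are in control theory. Bamieh et al. (2012) show that static, spatially invariant local feedback from relative measurements has logarithmically divergent variance in two dimensions. Tegling et al. (2019) extend this to first-order dynamic feedback. Like Theorem 3.1, these are relatives of the theorem of Mermin and Wagner (1966). Their Fourier method needs invariance in space and time. The gains of a cluster filter have neither invariance, nor finite range, and we use a space-time test function instead.

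The construction borrows two ideas. The first is that shear suppresses planar fluctuations. Nakano et al. (2021) found this for phase ordering under uniform shear. Superdiffusion in layered flows goes back to Matheron and de Marsily (1980), and Wei (2021) proved enhanced dissipation for multiscale shear flows. The second is the link between estimation from differences and electrical networks (Barooah and Hespanha, 2009). What is new here is that the presence and absence of targets can generate such a flow inside a Bayesian filter, that partitions cannot, and that the resulting filter is nearly optimal.

### 1.3. Organization of the paper

Section 2 specifies the model. Section 3 contains the schedules and the theorems. Section 4 compares dimensions and states the limits of the results. All proofs are in the Supplement.

## 2. Model description

We define the model in Section 2.1 and identify it as a CAR model in Section 2.2.

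### 2.1. Hidden field of varying dimension

Let $(V,E)$ be an infinite connected graph of bounded degree, with its edges oriented arbitrarily, and let $h\in[0,1]$. All variables $\xi$ and $\eta$ below are independent standard normals. The latent field is
$$X_0^v=0,\qquad X_t^v=X_{t-1}^v+\xi_t^v,\qquad v\in V.$$
The *identifier* $k_t\subseteq V$ is the set of targets tracked at time $t$. It is deterministic, and $k_0=V$. At time $t$ one observes
$$Y_t^{uv}=X_t^v-X_t^u+\eta_t^{uv}\quad(uv\in E,\ u,v\in k_t),\qquad Y_t^v=\sqrt h\,X_t^v+\eta_t^v\quad(v\in k_t).$$
The *complete data* are the observations obtained when $k_t=V$ for all $t$.

A target that leaves is forgotten. When it returns, the filter treats it as a new target with a flat entry law.

### 2.2. Relation to the CAR model

Write the observations as $Y_t=H_tX_t+\eta_t$. Then
$$Q_t:=H_t^*H_t=L_{k_t}+hI,$$
where $L_{k_t}$ is the combinatorial Laplacian of the subgraph induced by $k_t$. For $h>0$, the sufficient statistic $Q_t^{-1}H_t^*Y_t$ equals $X_t$ plus Gaussian noise of precision $Q_t$. This noise is the CAR field of Leroux et al. (2000) with dependence parameter $1/(1+h)$. Its correlation length on a lattice is of order $h^{-1/2}$, and $h=0$ is the intrinsic limit.

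We therefore have the Gaussian model of Ning (2024, Section 4.1), with autoregressive coefficient one, no additional white observation noise, and a flat entry law. The edge likelihoods play the role of the interaction factors $\widetilde f_t^v$. Gaussian densities do not satisfy the two-sided bounds assumed in that paper's theorems.

## 3. Main results

Sections 3.1 and 3.2 set up notation and the two filters. Section 3.3 treats time-evolving partitions. Section 3.4 defines the schedules, and Section 3.5 bounds their error.

### 3.1. Graphical notations and distances

Put $L=L_V$ and $Q=L+hI$. For $a\in\ell^2(V)$, let $\nu_a$ be the spectral measure of $Q$ at $a$, and write $\nu_v=\nu_{\delta_v}$. On $\mathbb Z^2$, the measure $\nu_v$ is the law of $\widehat L(\omega)+h$ for $\omega$ uniform on $[-\pi,\pi]^2$, where
$$\frac{4|\omega|^2}{\pi^2}\le \widehat L(\omega)=4\sin^2\frac{\omega_1}2+4\sin^2\frac{\omega_2}2\le|\omega|^2. \tag{1}$$
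The local total variation distance $\|\rho-\rho'\|_{\{v\}}$ is the supremum of $|\rho(f)-\rho'(f)|$ over functions $|f|\le1$ of the coordinate $v$. Its maximal value is $2$.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 3.2. Problem formulation

Let $\mathcal B_t$ be a deterministic partition of $k_t$. As in Ning (2024, Section 3.5), the cluster filter is
$$\widetilde\pi_t=\mathsf C_t\mathsf B_t\mathsf P_t\widetilde\pi_{t-1},\qquad \widetilde\pi_0=\delta_0.$$
Here $\mathsf P_t$ is prediction, $\mathsf B_t$ takes the product of the marginals over $\mathcal B_t$, and $\mathsf C_t$ multiplies by the likelihood and normalizes.

This law is Gaussian, with mean $\widetilde m_t$ and covariance $\widetilde\Sigma_t$. For $u,v\in k_t\cap k_{t-1}$ put
$$D_t(u,v)=\big(\widetilde\Sigma_{t-1}(u,v)+\delta_{uv}\big)\,\mathbf 1\{u,v\text{ lie in the same cluster of }\mathcal B_t\},$$
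and extend $D_t^{-1}$ by zero to the entering targets. Then
$$\widetilde\Sigma_t=(D_t^{-1}+Q_t)^{-1},\qquad \widetilde m_t=\widetilde\Sigma_t\big(D_t^{-1}\widetilde m_{t-1}+H_t^*Y_t\big). \tag{2}$$
We take (2) as the definition on an infinite graph. In every case below the operators are bounded, so each field is a bounded linear image of white noise.

The *exact filter* $\pi_t$ is the conditional law of $X_t$ given the complete data up to time $t$. Let $m_t$ be its mean, and define
$$R_t(v)=\mathbb E(m_t^v-X_t^v)^2,\qquad \widetilde R_t(v)=\mathbb E(\widetilde m_t^v-X_t^v)^2,\qquad \beta_t(v)=\mathbb E\|\widetilde\pi_t-\pi_t\|_{\{v\}}.$$
An absent target is charged the maximal bias: $\beta_t(v)=2$ for $v\notin k_t$. By orthogonality,
$$\mathbb E(\widetilde m_t^v-m_t^v)^2=\widetilde R_t(v)-R_t(v). \tag{3}$$
We call $\widetilde\Sigma_t(v,v)$ the *reported variance*. It need not equal the true error $\widetilde R_t(v)$.

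The Kalman recursion gives $\pi_t$ the covariance $r_t(Q)$, where
$$r_0=0,\qquad r_t(\mu)=\Psi_\mu(r_{t-1}(\mu)),\qquad \Psi_\mu(x)=\frac{1+x}{1+\mu(1+x)}.$$
Proposition S1.1 shows that $r_t(\mu)\le\mu^{-1/2}$. Hence $R_t(v)\le C$ on $\mathbb Z^2$, for all $t$ and $h$.

### 3.3. Lower bound for time-evolving partitions

**Theorem 3.1.** *Suppose that $k_t=V$ for all $t$ and that every cluster has at most $b$ vertices. Put $\lambda=14b$ in general, and $\lambda=3\sqrt b$ on $\mathbb Z^2$. Then for every $a\in\ell^2(V)$,*
$$\mathbb E\langle a,\widetilde m_t-X_t\rangle^2\ \ge\ \frac14\sum_{s=1}^t\nu_a\Big(\Big[0,\frac1{\lambda s}\Big]\Big). \tag{4}$$
*Moreover:*

1. *If $h=0$ and the graph is recurrent, then $\widetilde R_t(v)\to\infty$ for every $v$.*
2. *On $\mathbb Z^2$,*
$$\widetilde R_t(v)\ge\frac{1}{48\pi\sqrt b}\Big(\log\min\Big\{t,\frac1{3h\sqrt b}\Big\}-1\Big).$$
*For fixed $b$, we have $\beta_t(v)\to2$ as $\min\{t,1/h\}\to\infty$, uniformly in $v$ and in the partitions.*
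3. *On $\mathbb Z^d$, singleton clusters give $\widetilde R_t(v)\le C_d\int\min\{t,1/\mu\}\,\nu_v(d\mu)$.*

Part 3 shows that (4) has the correct order in $t$ on lattices. In part 2, distance from the cluster boundaries gives no protection.

The proof has two ingredients. Clustering makes the filter overconfident, so that $D_t$ stays bounded. The error is then propagated by $(I+D_tQ)^{-1}$, which barely changes a slowly varying field, whatever $D_t$ may be. To escape the bound one must vary $Q_t$, and this is what the identifier does.

### 3.4. Algorithm

From now on the graph is $\mathbb Z^2$. Fix an even integer $K\ge4$, and put
$$I_j=\{\pm\lfloor j/2\rfloor,\pm\lceil j/2\rceil\}\quad(1\le j\le K),\qquad I_j=\{\lfloor j/2\rfloor,\lceil j/2\rceil\}\quad(K<j\le2K).$$
A *pass* with direction field $u$ lasts $2K$ steps. At its $j$th step the sites
$$Ki+x\,u(i),\qquad i\in\mathbb Z^2,\ x\in I_j,$$
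are present. We call these sites *carriers*. For $K=4$, the successive sets along a line are, modulo $4$,
$$\{3,0,1\},\ \{1,3\},\ \{1,2,3\},\ \{2\},\ \{2,3\},\ \{3\},\ \{3,0\},\ \{0\}.$$
Thus each carrier splits in two, neighbouring halves merge midway, and the merged carrier walks back to $K\mathbb Z^2$.

An integer $n\ge1$ has *level* $j$ if $n\equiv2^{j-1}\pmod{2^j}$. For such $n$ define
$$s_n(y)=\operatorname{sgn}\cos(\pi y/4^j),\qquad \operatorname{sgn}0:=1.$$

**Algorithm 1 (carriers).** The clusters are the connected components of the carriers. For $n=1,2,\dots$, *round* $n$ is as follows.

1. Rest: the carriers occupy $K\mathbb Z^2$ for $K$ steps.
2. Make a pass with $u(i)=(s_n(i_2),0)$.
3. Make a pass with $u=(0,1)$, and then one with $u=(0,-1)$.

Next we fill the space between the carriers. Let $K\ge8$ and $M=K^{14}$. *Room* $i$ is the square $Ki+[2,K-2]^2$. Group the rooms periodically into *boxes* of $M\times M$ rooms. A *door* is the $3\times(K-3)$ strip between two adjacent rooms of the same box.

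**Algorithm 2 (carriers and boxes).** Repeat the following *epoch* of $2+7KM$ steps.

1. For one step, take $k_t=K\mathbb Z^2$, with singleton clusters.
2. For one step, let $k_t$ be the union of the squares $Ki+[0,K-2]^2$. Each square is a cluster.
3. Run the next $M$ rounds of Algorithm 1. In addition, keep all rooms present throughout, and all doors present during the rests. The rooms and present doors of each box form one cluster.

In both algorithms, no edge ever joins two different clusters. Consequently $\widetilde\pi_t$ is a product over the clusters, and the correction is carried out cluster by cluster. Neither schedule depends on $h$ or on the time horizon.

### 3.5. Algorithmic bias bound

**Theorem 3.2.** *Under Algorithm 1 with $K=4$, every cluster has at most three targets, every $4\times4$ square always contains a target, and*
$$\sup_{h\in[0,1]}\ \sup_{t\ge1}\ \sup_{v\in k_t}\widetilde R_t(v)<\infty.$$

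**Theorem 3.3.** *Under Algorithm 2, every cluster has at most $K^{30}$ targets, and the following hold for every $h\in[0,1]$.*

1. *$\widetilde R_t(v)\le CK$ for all $t$ and all $v\in k_t$.*
2. *For every epoch $\mathcal T$ and every cell $\Lambda=Ki+[0,K-1]^2$,*
$$\frac1{|\mathcal T||\Lambda|}\sum_{t\in\mathcal T}\sum_{v\in\Lambda}\beta_t(v)\le CK^{-1/10}.$$

Since absent targets are charged the maximal bias, part 2 also bounds the fraction of them. Given $\varepsilon$, clusters of size polynomial in $1/\varepsilon$ therefore achieve average bias $\varepsilon$ in every epoch. With clusters of the same size and no target dropped, the same average tends to $2$ when $h=0$.

The idea is that each pass averages the errors of two neighbouring carriers. An error is therefore a sum of past noises, weighted by the law of a backward random walk. The signs $s_n$ put this walk in a shear flow with structure on every scale. Its $m$-step probabilities are then $O(m^{-5/4})$, which is summable, whereas the diffusive order $m^{-1}$ is not. Each box is initialized from many carriers and runs an exact filter until the next epoch.

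## 4. Performance analysis on lattices

For $h=0$ and a fixed bound on the cluster size, the mean squared errors on $\mathbb Z^d$ are as follows. The first two rows follow from Proposition S1.1 and Theorem 3.1, since $\nu_v([0,x])\asymp x^{d/2}$ for $x\le1$.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Exact filter | unbounded | bounded | bounded |
| Best partitions, all targets kept | $\asymp\sqrt t$ | $\asymp\log t$ | bounded |
| Best partitions and identifiers | unbounded | bounded | bounded |

Clustering thus costs one dimension, and variable targets recover it.

When all targets are kept, there is also a loss for $d\ge3$. Let $a$ be uniform on a cube of side $\rho$. The exact filter estimates $\langle a,X_t\rangle$ with error at most $\int\mu^{-1/2}d\nu_a\le C_d\rho^{1-d}$. Since $\nu_a([0,\rho^{-2}])\ge c_d\rho^{-d}$, inequality (4) gives every cluster filter an error of at least $c_d\rho^{2-d}/b$ once $t\ge\rho^2\ge14b$.

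Our results concern the bias, and we prove no Monte Carlo bound for finitely many particles. The lower bound does not cover partitions chosen from the data. The exponents in Theorem 3.3 are not optimized, and the schedule is not meant for practical use. We do not know whether independent random turnover can replace it.

# Supplement

## S1. Preliminary proofs

Besides Donsker's theorem and Pinsker's inequality, we use one published result. The effective resistance between any two vertices of the $M\times M$ grid is at most $C\log M$ (Chandra et al., 1996). Equivalently, every function $f$ on that grid satisfies
$$(\max f-\min f)^2\le C\log M\sum_{i\sim i'}(f(i)-f(i'))^2. \tag{S1}$$

We begin with the exact filter. For $\mu>0$, let $r(\mu)$ be the positive fixed point of $\Psi_\mu$. It solves $r(1+r)=1/\mu$. Hence $r$ is decreasing, and $\mu^{-1/2}-\frac12\le r(\mu)\le\min\{\mu^{-1/2},\mu^{-1}\}$.

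**Proposition S1.1.**

1. *$r_t(\mu)$ increases in $t$, and $0\le r(\mu)-r_t(\mu)\le\mu^{-1/2}(1+\mu)^{-2t}$.*
2. *On $\mathbb Z^2$, with $R_\infty=\int r\,d\nu_v$, we have $\frac1{10}\le R_t\le R_\infty\le C$ and $R_\infty-R_t\le Ct^{-1/2}$ for $t\ge1$.*
3. *For all real $g_1,\dots,g_n$,*
$$g_n^2\le\Big(r(\mu)+\frac1{n\mu}\Big)\Big(\sum_{s=2}^n(g_s-g_{s-1})^2+\mu\sum_{s=1}^ng_s^2\Big).$$

*Proof.* Part 1 follows from the identity
$$\Psi_\mu(x)-\Psi_\mu(x')=\frac{x-x'}{(1+\mu+\mu x)(1+\mu+\mu x')}.$$
For part 2, integrate part 1 using (1). The upper bounds decrease in $\mu$, so they are uniform in $h$. The lower bound holds because $r_1(\mu)=1/(1+\mu)$ and $\|Q\|\le9$.

For part 3, minimize the last factor successively over $g_1,\dots,g_{n-1}$. The minimum is $g_n^2/x_n$, where $x_1=1/\mu$ and $x_{s+1}=\Psi_\mu(x_s)$. By the identity, $y_s=x_s-r(\mu)$ satisfies $0<y_{s+1}\le y_s/(1+\mu y_s)$. Since $y_1\le1/\mu$, we obtain $y_n\le1/(n\mu)$. ∎

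The next proposition expresses the overconfidence of the cluster filter.

**Proposition S1.2.** *In the setting of Theorem 3.1, $I\le D_t\le\lambda I$ for all $t$.*

*Proof.* **Step 1.** Let $\Pi_x$ be the spectral projection of $L$ on $[0,x]$. We find $x>0$ such that
$$\sup_v\|\Pi_x\delta_v\|^2\le\frac1{2b}\qquad\text{and}\qquad\lambda\ge2+\sqrt{2/x}. \tag{S2}$$
On $\mathbb Z^2$, (1) gives $\|\Pi_x\delta_v\|^2\le\pi x/16$, so $x=8/(\pi b)$ works.

On a general graph we use a path argument, as in Lyons and Oveis Gharan (2018). Put $f=\Pi_x\delta_v$ and $\alpha=f(v)=\|f\|^2$, so that $\langle f,Lf\rangle\le x\alpha$. A simple path from $v$ with $n=\lceil x^{-1/2}\rceil$ vertices contains a vertex where $f^2\le\alpha/n$. Therefore
$$\alpha\le\sqrt{\alpha/n}+\sqrt{(n-1)x\alpha}\le2x^{1/4}\sqrt\alpha.$$
Thus $\alpha\le4\sqrt x$, and $x=1/(64b^2)$ works.

**Step 2.** Clearly $D_t\ge I$ and $D_1=I$. Suppose that $D_t\le\lambda I$. Then $\widetilde\Sigma_t\le(\lambda^{-1}I+L)^{-1}$. Let $f$ be a unit vector supported in one cluster of $\mathcal B_{t+1}$. By (S2), $\|\Pi_xf\|\le\|f\|_1/\sqrt{2b}\le2^{-1/2}$. Hence
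$$\langle f,D_{t+1}f\rangle\le1+\frac\lambda2+\frac{\lambda}{2(1+\lambda x)}=1+\lambda-\frac{\lambda^2x}{2(1+\lambda x)}\le\lambda,$$
because $\lambda(\lambda-2)\ge2/x$. Since $D_{t+1}$ is block diagonal, this completes the induction. ∎

To analyse the schedules, we represent parts of the cluster filter by finite networks. A *network* is a finite set $\mathcal N$ of points $(s,v)$ with $v\in k_s$. A spatial edge joins $(s,u)$ to $(s,v)$ when $u\sim v$, and a temporal edge joins $(s-1,v)$ to $(s,v)$. Certain points at the earliest time are *anchors*, and every point is required to be connected to an anchor.

The *network law* is the Gaussian law on $\mathbb R^{\mathcal N}$ whose density is proportional to the product of three kinds of factors:

- the transition densities on the temporal edges;
- the likelihoods on the spatial edges and on the points;
- a prior density $\mathrm N(\widetilde m_{s-1}^v,\gamma)$ at each anchor $a=(s,v)$, with a common $\gamma\ge1$.

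Prediction and correction only multiply by such factors and integrate out variables. So the cluster filter is a marginal of the network law as long as no correlation inside the network has been discarded and no outside factor has been used.

For an anchor $a=(s,v)$, let $\zeta_a=\widetilde m_{s-1}^v-X_s^v$. Define the quadratic form
$$\mathcal E(G)=\sum_{\text{edges }xy}(G(x)-G(y))^2+h\sum_{x}G(x)^2+\frac1\gamma\sum_aG(a)^2.$$

**Proposition S1.3.** *Fix $z\in\mathcal N$, and let $S$ be the variance of the network law at $z$. Let $F$ satisfy $\mathcal E(F,G)=G(z)$ for all $G$, and put $p_a=F(a)/\gamma$.*

1. *$S=F(z)=\mathcal E(F)=\sup_{G\neq0}G(z)^2/\mathcal E(G)$.*
2. *$F\ge0$, $F$ is subharmonic off $z$, and $\sum_ap_a\le1$.*
3. *The mean of the network law at $z$, minus $X(z)$, equals $\sum_ap_a\zeta_a+Z$. Here $Z$ is a linear function of the noises on $\mathcal N$, is independent of $(\zeta_a)$, and has variance at most $S$.*
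4. *If $z$ is within $n$ edges of each of $m$ anchors, then $S\le\gamma/m+n$.*

*Proof.* The form $\mathcal E$ is the precision of the network law, which gives part 1.

The function $F$ is the unique maximizer of $2G(z)-\mathcal E(G)$. Replacing $G$ by $|G|$ does not decrease this expression, so $F\ge0$. Testing against $G=\delta_x$ gives subharmonicity, and testing against $G\equiv1$ gives $\sum_ap_a+h\sum_xF(x)=1$.

Let $e$ be the mean minus $X$. The normal equations say that, for every $G$,
$$\mathcal E(e,G)=\sum_{\text{spatial}}\eta\,\nabla G-\sum_{\text{temporal}}\xi\,\nabla G+\sqrt h\sum_x\eta_xG(x)+\frac1\gamma\sum_a\zeta_aG(a).$$
Taking $G=F$ gives part 3.

For part 4, average the identity $G(z)=G(a)+(G(z)-G(a))$ over the $m$ anchors. This gives $|G(z)|\le\sqrt{\gamma\mathcal E'/m}+\sqrt{n\mathcal E''}$, where $\mathcal E'$ and $\mathcal E''$ are the anchor and edge parts of $\mathcal E(G)$. Now apply Cauchy–Schwarz and part 1. ∎

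We turn to the shear flow. Let $P_n$ be the following Markov kernel on $\mathbb Z^2$. From $(x,y)$, first add $-1,0,1$ to $y$ with probabilities $\frac14,\frac12,\frac14$, obtaining $y'$. Then, with probability $\frac12$, subtract $s_n(y')$ from $x$.

**Proposition S1.4.** *For $1\le m\le n$, every entry of $P_nP_{n-1}\cdots P_{n-m+1}$ is at most $Cm^{-5/4}$.*

*Proof.* **Step 1.** The vertical coordinate $W$ is a lazy simple random walk. Put
$$U_m^\theta(y,y')=\mathbb E_y\Big[\exp\Big(\mathrm i\theta\sum_{l=1}^ms_{n+1-l}(W_l)\Big);\,W_m=y'\Big].$$
For $s=\pm1$ we have $\frac12(1+e^{2\mathrm i\theta s})=e^{\mathrm i\theta s}\cos\theta$. Fourier inversion in the horizontal coordinate therefore bounds each entry by
$$\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^m\theta\ \sup_{y,y'}|U_m^\theta(y,y')|\,d\theta. \tag{S3}$$
All estimates below are uniform in $n$. Let $8^{-j-1}<|\theta|\le8^{-j}$ with $j\ge j_0$, where $j_0$ is a large absolute constant, and put $N=16^j$.

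**Step 2.** Call the points of $4^j(\mathbb Z+\frac12)$ *interfaces*, and let $o$ be one of them. On the interval $|y-o|<4^j/2$, the signs behave as follows.

- A sign of level $j'<j$ is even about $o$, because $o/4^{j'}$ is an integer.
- A sign of level $j'>j$ is constant, because the zeros of its cosine lie in $4^j\mathbb Z$.
- The sign of level $j$ equals $\pm\operatorname{sgn}(y-o)$ for $y\ne o$.

Start $W$ at $o$, and consider the event
$$\mathcal A=\Big\{\max_{l\le N}|W_l-o|<4^j/2,\quad W_l>o\text{ for }N/8\le l\le3N/4,\quad W_N<o\Big\}.$$
By Donsker's theorem, $\mathbb P(\mathcal A)\ge c$ for $j\ge j_0$.

On $\mathcal A$, let $\tau$ be the first visit to $o$ after time $3N/4$. Reflect the path about $o$ up to time $\tau$. This maps $\mathcal A$ injectively onto a disjoint event, and it preserves both the probability of the path and its endpoint. It changes the phase by $\pm2\theta\Gamma$. Here $\Gamma$ is the number of times $1\le l\le\tau$ with $W_l>o$, minus the number with $W_l<o$, counting only those $l$ for which $n+1-l$ has level $j$.

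Those $l$ form a progression of step $2^j$. Exactly $8^j$ of them lie in $(0,N]$, of which $\frac18 8^j$ lie in $(0,N/8]$ and $\frac58 8^j$ lie in $(N/8,3N/4]$. Times in $(3N/4,\tau]$ contribute nonnegatively. Hence $\frac12 8^j\le\Gamma\le8^j$, and $\frac1{16}\le|\theta\Gamma|\le1$.

The phase factors of a path and its reflection therefore sum to at most $2\cos\frac1{16}$ in modulus. It follows that $\sum_{y'}|U_N^\theta(o,y')|\le1-c$.

**Step 3.** From any $y$, the walk reaches an interface by time $N$ with probability at least $c$, again by Donsker's theorem. Applying Step 2 from the hitting time gives
$$\sup_y\sum_{y'}|U_{2N}^\theta(y,y')|\le1-c.$$
Iterate this over the first $\lceil m/2\rceil$ steps. Over the remaining steps, bound the entries by those of the lazy walk, which are at most $Cm^{-1/2}$. Since $1/N\ge|\theta|^{4/3}$,
$$|U_m^\theta(y,y')|\le Cm^{-1/2}\exp(-cm|\theta|^{4/3}),\qquad|\theta|\le8^{-j_0}.$$
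This range contributes at most $Cm^{-1/2-3/4}$ to (S3). On the remaining range, $\cos^m\theta$ is exponentially small. ∎

We can now control the carriers.

**Proposition S1.5.** *Under either algorithm, every carrier has reported variance and mean squared error at most $CK$. At line 2 of Algorithm 2, the carriers have a common predictive variance $\gamma\le CK$. Their prediction errors $\zeta_i=\widetilde m_{t-1}^{Ki}-X_t^{Ki}$ satisfy*
$$\operatorname{Var}\sum_ip_i\zeta_i\le CK\|p\|_\infty^{1/5} \tag{S4}$$
*for every $p\ge0$ with $\sum_ip_i\le1$.*

*Proof.* A *stage* is either a pass or a maximal interval between passes. The interval before the first pass also counts as a stage. Each round thus has four stages. Let $\mathbf e_l(i)$ be the error of the carrier at $Ki$ at the end of stage $l$, with $\mathbf e_0=0$.

**Step 1.** Suppose that at the start of a stage all carriers have the same reported variance $\sigma^2$. They are independent under $\widetilde\pi$, because they lie in different clusters. We describe each carrier at the end of the stage by a network with $\gamma=\sigma^2+1$.

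For a stage between passes, the network is the column of points above $Ki$, together with its square if line 2 occurs. There is one anchor, and Proposition S1.3(4) gives a new variance of at most $\sigma^2+K+2$.

For a pass, the carrier ending at $Ki$ has the two parents $Ki$ and $K(i-u(i))$. Its network consists of their three-site components at step 1, the two arms leading to the midpoint, the merging component, and the return path. Clustering discards the correlation between the two children of a parent, but only one child of each parent continues in this network. The representation is therefore exact.

Up to the merger the network is symmetric, and the return path is attached at a point fixed by the symmetry. So the two anchors have equal weights. By Proposition S1.3(4), the new variance is at most $(\sigma^2+1)/2+3K$.

In each stage the networks of all carriers are congruent, so the variances remain equal. The two recursions keep them below $CK$.

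**Step 2.** Proposition S1.3(3) now gives
$$\mathbf e_l=\alpha_lA_l\mathbf e_{l-1}+Z_l,\qquad 0\le\alpha_l\le1.$$
Here $A_l=I$ between passes, and $A_lf(i)=\frac12[f(i)+f(i-u(i))]$ for a pass. The fields $Z_l$, which include the increments $\xi$ at the anchors, are independent. Their coordinates have variance at most $CK$, and coordinates at $\ell^\infty$-distance at least $3$ are independent. Hence $\operatorname{Var}\langle q,Z_l\rangle\le CK\|q\|_2^2$ for all $q$.

Each $A_l$ is doubly stochastic, and the four kernels of round $n$ multiply to $P_n$. Any $j$ consecutive stages contain at least $j/4-2$ whole rounds. By Proposition S1.4, the subprobability vector $q_j=pA_lA_{l-1}\cdots A_{l-j+1}$ satisfies
$$\|q_j\|_2^2\le\|q_j\|_\infty\le\min\{\|p\|_\infty,\ C(1+j)^{-5/4}\}.$$
Summing over $j\ge0$ yields $\operatorname{Var}\langle p,\mathbf e_l\rangle\le CK\|p\|_\infty^{1/5}$.

**Step 3.** Taking $p=\delta_i$ bounds the errors at the ends of stages. Within a stage, apply Proposition S1.3(3)–(4) to the part of the network built so far.

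Finally, line 1 of Algorithm 2 and the following prediction multiply the error field by a common factor in $[0,1]$. They also add independent noises of variance at most $CK$. This gives (S4). ∎

The last proposition concerns one box during one epoch. Call a time *late* if at least $K^{13}$ rounds of its epoch have been completed.

**Proposition S1.6.** *Under Algorithm 2, write $S_t(v)=\widetilde\Sigma_t(v,v)$.*

1. *Every target in a square, room or door has $S_t(v)\le CK$ and $\widetilde R_t(v)\le CK$.*
2. *At late times, the average of $S_t(v)$ over any room is at most $R_\infty+C\sqrt{(\log K)/K}$.*
3. *At late times, $\widetilde R_t(v)\le S_t(v)+CK^{-1/5}$ for every $v$ in a room.*

*Proof.* Let $s_0$ be the time of line 2. Consider the network consisting of the $M^2$ squares of the box at time $s_0$ and the cluster of the box at times $s_0+1,\dots,t$. Its anchors are the points $(s_0,Ki)$. At time $s_0+1$, clustering only separates the box from the continuing carriers, which are outside the network. After that the box remains one cluster. So $\widetilde\pi_t$ on the box is a marginal of the network law.

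Let $G$ be any function on the network. Write $\mathcal E=\mathcal E(G)$, and let $\mathcal E_s$ be the contribution of the spatial edges at time $s$. Let $w=K-3$, and let $\overline G(s,i)$ be the average of $G(s,\cdot)$ over room $i$.

**Step 1.** We bound the room averages. Each point is within $CK$ spatial edges of all the points of some room $i$ at the same time. For that room,
$$(G(s,v)-\overline G(s,i))^2\le CK\mathcal E_s. \tag{S5}$$
The same estimate within each square, together with $\gamma\le CK$, gives the first inequality below. Jensen's inequality gives the second:
$$\sum_i\overline G(s_0,i)^2\le CK\mathcal E,\qquad\sum_{s,i}(\overline G(s,i)-\overline G(s-1,i))^2\le\frac{\mathcal E}{w^2}. \tag{S6}$$
An epoch has at most $8KM$ steps. Therefore, at every time $s$,
$$\Big(M^{-2}\sum_i\overline G(s,i)\Big)^2\le C\Big(\frac K{M^2}+\frac{KM}{M^2w^2}\Big)\mathcal E\le CK^{-15}\mathcal E.$$

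Suppose now that the doors are present at time $s$, and let $i,i'$ be adjacent rooms. Join each $v$ in room $i$ to $v+K(i'-i)$ by a straight path. These paths use at most $2Kw$ edges, each at most $w$ times. By Cauchy–Schwarz, $(\overline G(s,i)-\overline G(s,i'))^2$ is at most $2K/w\le4$ times the energy of those edges. Each edge serves at most two pairs of rooms. With (S1) we obtain
$$\max_i\overline G(s,i)^2\le C(\log K)\,\mathcal E_s+CK^{-15}\mathcal E. \tag{S7}$$

If a rest of this epoch has been completed by time $t$, then the last such rest contains a time $s\ge t-8K$ with $\mathcal E_s\le\mathcal E/K$. By (S7) and the second inequality in (S6),
$$\overline G(t,i)^2\le C\,\frac{\log K}K\,\mathcal E. \tag{S8}$$
Otherwise $t\le s_0+K$, and (S6) gives $\overline G(t,i)^2\le CK\mathcal E$.

In either case, (S5) and Proposition S1.3(1) give $S_t(v)\le CK$. Proposition S1.3(3) and (S4) give
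$$\widetilde R_t(v)\le S_t(v)+CK\|p\|_\infty^{1/5}. \tag{S9}$$
This proves part 1.

**Step 2.** The Laplacian of a room has eigenvalues $\mu_j=\widehat L(\pi j/w)$, for $j\in\{0,\dots,w-1\}^2$. Let $\phi_j$ be orthonormal eigenvectors, with $\phi_0$ constant. Expand $G$ on the room in this basis over the last $K$ times. Applying Proposition S1.1(3) to each coefficient, and then Cauchy–Schwarz, gives
$$(G(t,v)-\overline G(t,i))^2\le J(v)\,\mathcal E,\qquad J(v)=\sum_{j\ne0}\phi_j(v)^2\Big(r(\mu_j+h)+\frac1{K\mu_j}\Big).$$
The average of $J$ over the room is
$$w^{-2}\sum_{j\neq0}\Big(r(\mu_j+h)+\frac1{K\mu_j}\Big).$$
The function $r(\widehat L(\omega)+h)$ decreases in each coordinate on $[0,\pi]^2$. So the $r$-terms with $j_1,j_2\ge1$ contribute at most $R_\infty$. Since $\mu_j\ge4|j|^2/w^2$, all other terms contribute at most $C(\log K)/K$.

By (S8), $\sqrt{S_t(v)}\le\sqrt{J(v)}+C\sqrt{(\log K)/K}$. Part 2 follows from Minkowski's inequality.

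**Step 3.** Take $G=F$, the function of Proposition S1.3 for $z=(t,v)$. Then $\mathcal E=S_t(v)\le CK$. By a late time the doors have been present for at least $K^{14}$ steps. At one of these steps, say $s$, we have $\mathcal E_s\le CK^{-13}$. By (S5) and (S7),
$$\max_uF(s,u)^2\le CK^{-12}.$$
The function $F$ is subharmonic at all earlier times, and every earlier point is connected to time $s$. The maximum principle gives $F\le CK^{-6}$ at the anchors. Hence $\|p\|_\infty\le CK^{-6}$, and (S9) proves part 3. ∎

## S2. Proofs of the main theorems

### S2.1. Proof of Theorem 3.1

**Step 1.** Put $e_t=\widetilde m_t-X_t$, and write $H$ for $H_t$. By (2),
$$e_t=\widetilde\Sigma_t\big(D_t^{-1}(e_{t-1}-\xi_t)+H^*\eta_t\big).$$
Define $q_t=a$ and $q_{s-1}=D_s^{-1}\widetilde\Sigma_sq_s$. Then
$$q_s=q_{s-1}+QD_sq_{s-1},\qquad \mathbb E\langle a,e_t\rangle^2=\sum_{s=1}^t\big(\|q_{s-1}\|^2+\|HD_sq_{s-1}\|^2\big). \tag{S10}$$

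**Step 2.** Let $n(\mu)$ be the number of $s\in\{1,\dots,t\}$ with $\lambda s\mu\le1$. Put
$$\Theta=\int n\,d\nu_a=\sum_{s=1}^t\nu_a\Big(\Big[0,\frac1{\lambda s}\Big]\Big),\qquad\Phi_s=(n(Q)-t+s)_+\,a.$$
Then $\Phi_0=0$ and $\langle a,\Phi_t\rangle=\Theta$. Moreover,
$$\sum_{s=1}^t\|\Phi_s-\Phi_{s-1}\|^2=\Theta,\qquad\lambda^2\sum_{s=1}^t\|Q\Phi_s\|^2\le\int(\lambda\mu\,n(\mu))^2\,n(\mu)\,\nu_a(d\mu)\le\Theta.$$
Telescope $\langle q_s,\Phi_s\rangle$ using (S10), and apply Proposition S1.2:
$$\Theta=\sum_{s=1}^t\langle q_{s-1},\ \Phi_s-\Phi_{s-1}+D_sQ\Phi_s\rangle\le2\sqrt\Theta\,\Big(\sum_{s=1}^t\|q_{s-1}\|^2\Big)^{1/2}.$$
Together with (S10), this proves (4).

**Step 3.** If $h=0$, recurrence is equivalent to
$$\int\mu^{-1}\nu_v(d\mu)=\int_0^\infty e^{-sL}(v,v)\,ds=\infty.$$
As $t\to\infty$, $\Theta$ increases to $\int\lfloor1/(\lambda\mu)\rfloor\,\nu_v(d\mu)$. This proves part 1.

On $\mathbb Z^2$, (1) gives $\nu_v([0,x])\ge(x-h)/(4\pi)$ for $x\le1$. Keep the terms $s\le m=\min\{t,\lfloor1/(\lambda h)\rfloor\}$ in (4). Then
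$$\widetilde R_t(v)\ge\frac{\log(m+1)-1}{16\pi\lambda},$$
which implies the bound in part 2.

By (3) and Proposition S1.1(2), $\widetilde m_t^v-m_t^v$ is then a centred Gaussian whose variance tends to infinity, uniformly in $v$ and in the partitions. The two marginals have variances at most $\lambda$ and $C$. Separating them at the midpoint of their means and applying Chebyshev's inequality gives $\beta_t(v)\to2$.

For singleton clusters on $\mathbb Z^d$, translation invariance gives $D_s=d_sI$ with $1\le d_s\le14$. Thus $q_{s-1}=(I+d_sQ)^{-1}q_s$, and (S10) is at most
$$C_d\int\sum_{j=1}^t(1+\mu)^{-2j}\,\nu_v(d\mu).$$
This proves part 3. ∎

### S2.2. Proof of Theorem 3.2

The two geometric statements can be read from the list of sets in Section 3.4. The error bound is Proposition S1.5 with $K=4$. ∎

### S2.3. Proof of Theorem 3.3

A box has at most $(KM)^2=K^{30}$ sites. Part 1 follows from Propositions S1.5 and S1.6(1).

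For part 2 we may assume that $K$ is large, since $\beta_t(v)\le2$. All but a fraction $C/K$ of the pairs $(t,v)\in\mathcal T\times\Lambda$ have $t$ late and $v$ in the room. It is enough to treat these pairs.

Fix a late $t$, and let $\delta=CK^{-1/5}$ be the error term of Proposition S1.6(3). Put $x_v=S_t(v)-R_t+\delta$. By that proposition and (3),
$$0\le\mathbb E(\widetilde m_t^v-m_t^v)^2\le x_v,\qquad|S_t(v)-R_t|\le x_v+\delta.$$
In particular $y_v:=S_t(v)/R_t\ge\frac12$, because $R_t\ge\frac1{10}$. Since $t\ge K^{14}$, Propositions S1.6(2) and S1.1(2) show that the average of $x_v$ over the room is at most $CK^{-1/5}$.

The two marginals at $v$ are $\mathrm N(\widetilde m_t^v,S_t(v))$ and $\mathrm N(m_t^v,R_t)$. We have $y-1-\log y\le|y-1|$ for $y\ge\frac12$. Pinsker's inequality therefore gives
$$\beta_t(v)^2\le y_v-1-\log y_v+\frac{\mathbb E(\widetilde m_t^v-m_t^v)^2}{R_t}\le10\,(2x_v+\delta).$$
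Averaging over the room and applying Jensen's inequality yields the bound $CK^{-1/10}$. ∎
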